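# Inclusion Patterns and Total Set-Driven Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain showed that every strong monotonically identifiable class of languages has a set-driven learner, but not always a total one. We ask when the inclusion order of such a class, with its finite members marked, is enough to guarantee a total set-driven learner. We answer this for every countable order. The guarantee holds exactly when the marked elements form, up to finitely many exceptions, a Boolean combination of upper cones. We also find the exact condition for learners that need only halt on data from the class, and the exact condition for classes of recursive languages. The three conditions are different.

## 1 Introduction

In Gold's model [Gol67], a machine reads a listing of a language and must eventually settle on a grammar for it. The machine is *strong monotonic* [Jan90] if the languages it conjectures only grow. It is *set-driven* [WC80, OSW86] if each conjecture is determined by the set of data read so far.

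Kinber and Stephan [KS95] asked whether a strong monotonic learner can always be replaced by a set-driven one. Jain [Jai97] proved that it can if the new machine may diverge on some inputs. He also proved that it cannot if the machine must halt on all inputs, or even on all data from the class. Kötzing and Schirneck [KS16] mapped the effect of memory restrictions on strong monotonic learners. Doskoč and Kötzing [DK21] obtained the separation with a strong monotonic learner that uses only the content and the length of its input. On the positive side, set-drivenness costs nothing for classes of infinite languages [OSW86], or for strong monotonic learning of indexed families [LZ96].

Jain's counterexample has a special shape. Apart from $\emptyset$ and $N$, its languages lie in disjoint columns, and each column that is used carries one infinite language or two finite ones. Could a counterexample be a chain instead? In general, which shapes can a counterexample have? We know of no earlier study of this question.

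Call the inclusion order of a class, with its finite members marked, the *pattern* of the class. We classify all patterns. For strong monotonically identifiable classes, the answer is as follows.

1. A pattern guarantees a total set-driven learner iff its marked part differs only finitely from a Boolean combination of sets $\{x \mid a\le x\}$.
2. A strictly weaker condition on the pattern is necessary and sufficient if the learner need only halt on data from the class.
3. For classes of recursive languages, both kinds of totality lead to a third, still weaker condition. The marked part must be definable from the order by a quantifier-free formula with parameters.

For example, a counterexample can be a chain of type $\omega+\omega^*$, but it cannot be well-quasi-ordered.

The main work lies in the negative directions, where we build an r.e. partial order whose principal ideals supply counterexamples of all possible patterns at once. The device of suspending an enumeration until a machine answers is Jain's. We combine it with a tree of strategies (see [Soa87]) and with the idea of a universal recursive partial order, due to Mostowski [Mos38]. The third condition resembles Moses's description of the intrinsically recursive relations on linear orders [Mos86], but we do not use that result.

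Section 2 contains the definitions, and Section 3 the classification and its consequences.

## 2 Preliminaries

Our notation follows [Jai97]. $N$ is the set of natural numbers and $W_i$ is the $i$-th r.e. set. SEQ is the set of finite sequences over $N\cup\{\#\}$, effectively ordered in type $\omega$. The set of numbers occurring in $\sigma$ is $\mathrm{content}(\sigma)$. A *text* for $L$ is an infinite sequence $T$ with content $L$, and $T[n]$ is its initial segment of length $n$. A *machine* is a partial computable map from SEQ to $N$. We fix an effective list $\mathbf M_0,\mathbf M_1,\dots$ of all machines.

For finite $S$, we write $\mathbf M(S)$ for the value of $\mathbf M$ on the increasing listing of $S$, and $\mathrm{gram}(S)$ for a grammar for $S$ obtained effectively from $S$. A property holds *for all large* $S\subseteq L$ if it holds for all finite $S\subseteq L$ that contain some fixed finite subset of $L$.

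**Definition 1** [Gol67] $\mathbf M$ *identifies* $L$ iff for every text $T$ for $L$ there is an $i$ such that $W_i=L$ and $\mathbf M(T[n])=i$ for all but finitely many $n$. It identifies a class iff it identifies every member.

A sequence $\sigma$ is *stabilizing* for $\mathbf M$ on $L$ if $\mathrm{content}(\sigma)\subseteq L$ and $\mathbf M$ is defined and constant on the extensions of $\sigma$ with content in $L$.

**Lemma 2** [BB75] *If $\mathbf M$ identifies $L$, then $\mathbf M$ has a stabilizing sequence on $L$, and $W_{\mathbf M(\sigma)}=L$ for every such sequence $\sigma$.*

**Definition 3** [Jan90] $\mathbf M$ is *strong monotonic* iff $W_{\mathbf M(\sigma)}\subseteq W_{\mathbf M(\tau)}$ whenever $\tau$ extends $\sigma$. **SMON** consists of the classes identified by such machines.

These machines may be taken to be total (see [Jai97]).

**Definition 4** $\mathbf M$ is *set-driven* iff both the convergence and the value of $\mathbf M(\sigma)$ depend only on $\mathrm{content}(\sigma)$.

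1. $\mathcal L\in\mathbf{SDT}$ iff some total set-driven machine identifies $\mathcal L$.
2. $\mathcal L\in\mathbf{SDC}$ iff some set-driven machine identifies $\mathcal L$ and is defined on all finite subsets of members of $\mathcal L$.

Thus $\mathbf{SDT}\subseteq\mathbf{SDC}$. The second notion is the class version of totality in [Jai97], and is the notion of set-driven learning used in [DK21].

The next two facts are standard. For the second, see [OSW86].

**Lemma 5** *Let $\mathcal L\in\mathbf{SMON}$.*

*(a) Every $L\in\mathcal L$ has a finite subset $D_L$ such that, for all $L'\in\mathcal L$, $D_L\subseteq L'$ iff $L\subseteq L'$.*

*(b) Some total set-driven machine $\mathbf M_\infty$ identifies all infinite members of $\mathcal L$.*

PROOF. Let $\mathbf M$ be a total strong monotonic machine that identifies $\mathcal L$.

For (a), take the content of a stabilizing sequence $\sigma$ on $L$. If this content lies in $L'$, then $\sigma$ extends to a text for $L'$, so $L=W_{\mathbf M(\sigma)}\subseteq L'$.

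For (b), let $\mathbf M_\infty(S)=\mathbf M(\sigma)$, where $\sigma$ is the least sequence with content in $S$ such that $\mathbf M(\tau)=\mathbf M(\sigma)$ for all extensions $\tau$ with content in $S$ and $|\tau|\le\mathrm{card}(S)$. Such a $\sigma$ exists, since every sufficiently long one qualifies. If $L\in\mathcal L$ is infinite, then for all large $S\subseteq L$ this $\sigma$ is the least stabilizing sequence on $L$. ∎

**Definition 6** A *pattern* is a countable partial order, some of whose elements are *marked*, such that below each marked element there are only finitely many elements, all of them marked. A class $\mathcal L$ *has pattern* $P$ iff there is an isomorphism from $(\mathcal L,\subseteq)$ onto $P$ under which the finite languages correspond to the marked elements.

For $A\subseteq P$ and $x\in P$, let
$$\mathrm{down}_A(x)=\{a\in A\mid a\le x\},\qquad \mathrm{up}_A(x)=\{a\in A\mid x\le a\}.$$

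**Definition 7** Let $A$ be a finite subset of a pattern $P$. An *$A$-pair* is a pair $(f,p)$ of elements of $P-A$ such that $f$ is marked, $p$ is unmarked, and $\mathrm{down}_A(f)=\mathrm{down}_A(p)$.

1. The pair is *covered* by $x\in P$ iff $\mathrm{down}_A(f)\subseteq\mathrm{down}_A(x)$ and $\mathrm{up}_A(x)\subseteq\mathrm{up}_A(f)\cap\mathrm{up}_A(p)$. It is *covered* iff some $x$ covers it.
2. The pair is *exact* iff $\mathrm{up}_A(f)=\mathrm{up}_A(p)$.

Intuitively, $x$ covers the pair if comparisons with $A$ cannot rule out that $x$ lies above both $f$ and $p$. An exact pair is covered by $p$. The requirement $p\notin A$ follows from the others, since $p\in A$ would give $p\le f$.

## 3 Results

**Theorem 8** *Let $P$ be a pattern.*

*(a) Every class in $\mathbf{SMON}$ with pattern $P$ is in $\mathbf{SDT}$ iff, for some finite $A\subseteq P$, there is no $A$-pair.*

*(b) Every class in $\mathbf{SMON}$ with pattern $P$ is in $\mathbf{SDC}$ iff, for some finite $A\subseteq P$, there is no covered $A$-pair.*

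*(c) Every class of recursive languages in $\mathbf{SMON}$ with pattern $P$ is in $\mathbf{SDT}$ iff, for some finite $A\subseteq P$, there is no exact $A$-pair. The same holds with $\mathbf{SDC}$ in place of $\mathbf{SDT}$.*

The conditions in (a) and (c) are those stated in the introduction: let $A$ consist of the parameters and the exceptional elements.

### 3.1 Patterns that guarantee a learner

**Theorem 9** *Let $\mathcal L\in\mathbf{SMON}$, regarded as a pattern, and let $A\subseteq\mathcal L$ be finite.*

*(a) If there is no $A$-pair, then $\mathcal L\in\mathbf{SDT}$.*

*(b) If there is no covered $A$-pair, then $\mathcal L\in\mathbf{SDC}$.*

*(c) If there is no exact $A$-pair and the members of $A$ are recursive, then $\mathcal L\in\mathbf{SDT}$.*

PROOF. Take the sets $D_a$ and the machine $\mathbf M_\infty$ from Lemma 5. For finite $S$, put
$$d(S)=\{a\in A\mid D_a\subseteq S\},\qquad u(S)=\{a\in A\mid S\subseteq a\}.$$
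The function $d$ is computable, and one can decide whether $S\in A$. For $L\in\mathcal L$, the equalities $d(S)=\mathrm{down}_A(L)$ and $u(S)=\mathrm{up}_A(L)$ hold for all large $S\subseteq L$. In particular, they hold for $S=L$ if $L$ is finite. If $L$ is infinite, then also $S\notin A$ for all large $S\subseteq L$.

(a) Output $\mathbf M_\infty(S)$ if $S\notin A$ and $d(S)=\mathrm{down}_A(p)$ for some infinite $p\in\mathcal L$. Otherwise output $\mathrm{gram}(S)$. The test needs only a finite table. On all large subsets of an infinite member, the machine agrees with $\mathbf M_\infty$. On a finite member $f$ it outputs $\mathrm{gram}(f)$, because there is no $A$-pair.

(c) Now $u$ is computable too. Use the same machine, comparing $(d(S),u(S))$ with the pairs $(\mathrm{down}_A(p),\mathrm{up}_A(p))$.

(b) Let $U$ be the finite set of pairs $(d,u)$ such that some $x\in\mathcal L$ has $d\subseteq\mathrm{down}_A(x)$ and $u=\mathrm{up}_A(x)$. Let $U_\infty$ consist of those $(d,u)\in U$ for which some infinite $p\in\mathcal L$ has $d=\mathrm{down}_A(p)$ and $u\subseteq\mathrm{up}_A(p)$.

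Begin $\mathbf M(S)$

1. If $S\in A$, output $\mathrm{gram}(S)$ and stop.
2. Enumerate the members of $A$ until a $u$ is found such that $(d(S),u)\in U$ and $S\subseteq a$ for all $a\in u$.
3. For the first $u$ found, output $\mathbf M_\infty(S)$ if $(d(S),u)\in U_\infty$, and $\mathrm{gram}(S)$ otherwise.

End $\mathbf M(S)$

If $S\subseteq x\in\mathcal L$, then $u=\mathrm{up}_A(x)$ qualifies in step 2, so $\mathbf M(S)$ is defined.

Let $p\in\mathcal L$ be infinite. For all large $S\subseteq p$, any $u$ found lies in $u(S)=\mathrm{up}_A(p)$. Hence $\mathbf M(S)=\mathbf M_\infty(S)$.

Let $f\in\mathcal L-A$ be finite, let $u$ be found on input $f$, and let $x$ witness $(d(f),u)\in U$. Then $u\subseteq\mathrm{up}_A(f)$. If some $p$ witnessed $(d(f),u)\in U_\infty$, then $(f,p)$ would be an $A$-pair covered by $x$. Hence $\mathbf M(f)=\mathrm{gram}(f)$. ∎

### 3.2 Patterns that admit a counterexample

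Given a partial order $\preceq$ on $N$, write $L_v=\{u\mid u\preceq v\}$ for the principal ideal of $v$.

**Lemma 10** *If $\preceq$ is an r.e. partial order, then $\{L_v\mid v\in N\}\in\mathbf{SMON}$.*

PROOF. For $\tau$ with nonempty content, let $c(\tau)$ be the numerically least element of $\mathrm{content}(\tau)$ that is not seen, within $|\tau|$ steps, to lie below another element of $\mathrm{content}(\tau)$. On input $\sigma$, form the set $D$ of all values $c(\tau)$ for initial segments $\tau$ of $\sigma$. Output a grammar for $\bigcup_{v\in D}L_v$ that depends only on $D$.

This machine is strong monotonic. On a text for $L_v$, the values of $c$ converge to $v$. So $D$ stabilizes on a subset of $L_v$ that contains $v$. ∎

We also need a fact about gluing partial orders.

**Lemma 11** *Let $(Z,\le)$ and $(Y_k,\le_k)$, $k\in K$, be partial orders with the sets $Y_k-Z$ pairwise disjoint. Suppose that, on each $Y_k\cap Z$, the relation $\le_k$ is contained in $\le$. Let $\le^*$ be the transitive closure of the union of all these orders.*

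*(a) $\le^*$ is a partial order and agrees with $\le$ on $Z$.*

*(b) For $u\in Y_k-Z$ and $v\in Z$, we have $u\le^* v$ iff $u\le_k b\le v$ for some $b\in Y_k\cap Z$.*

*(c) If $\le_k$ and $\le$ agree on $Y_k\cap Z$, then $\le^*$ agrees with $\le_k$ on $Y_k$.*

PROOF. A part of a path that leaves $Z$ and next returns to $Z$ stays in one $Y_k$, so it can be replaced by one step of $\le$. This gives (b) and the agreement in (a). A nontrivial simple cycle therefore has at most one point in $Z$. But then it lies in one $Y_k$, which is impossible. For (c), a part of a path that joins two points of $Y_k\cap Z$ can be replaced by a step of $\le$, and hence by a step of $\le_k$. ∎

**Theorem 12** *(a) There is an r.e. partial order on $N$ with the following property. If a pattern $P$ has a covered $A$-pair for every finite $A\subseteq P$, then some class of principal ideals has pattern $P$ and is not in $\mathbf{SDC}$.*

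*(b) There is an r.e. partial order on $N$ with the following property. If a pattern $P$ has an exact $A$-pair for every finite $A\subseteq P$, then some class of recursive principal ideals has pattern $P$ and is not in $\mathbf{SDC}$.*

PROOF. We first prove (a). We enumerate arrows between numbers, and let $u\preceq v$ mean that a path of arrows, possibly empty, leads from $u$ to $v$.

The idea is to defeat $\mathbf M_j$ by creating one copy of $p$ and two copies of $f$. If $\mathbf M_j$ gives different answers on the two resulting samples, both copies of $f$ go below $p$ and we repeat. If it gives the same answer, both go above $p$. The definition of an $A$-pair ensures that neither move disturbs the order on $A$.

**The construction.** A *diagram* is a finite pattern. A diagram $B$ *extends* $A$ if $A$ is a subset of $B$ with the induced order and marks, and no element of $B-A$ lies below a marked element of $A$.

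The arrows are drawn by a tree of processes. Each process has a *base*, which is a diagram $A$ whose elements are numbers. To *attach* an extension $B$ of $A$, the process creates the least unused numbers as copies of the elements of $B-A$. It then draws $u\to v$ whenever $u<v$ in the resulting copy of $B$ and $u,v$ are not both in $A$.

A *task* over $A$ is one of the following:

- an extension $B$ of $A$;
- a tuple $(j,B,f,p,x)$, where $j\in N$, $B$ extends $A$, and $(f,p)$ is an $A$-pair in $B$ covered by $x\in B$.

The tasks can be listed effectively, up to isomorphism over $A$.

There are two kinds of process. The root is $\mathrm{Run}(\emptyset)$ and gets one turn at each stage. Any other process acts only when its parent gives it a turn.

Begin $\mathrm{Run}(A)$

On the $n$-th turn, first give a turn to each existing child. Then take the $n$-th task over $A$. If it is an extension $B$, attach $B$ and start a child Run whose base is the copy. If it is a tuple, start the child $\mathrm{Test}(A,j,B,f,p,x)$, with base $A$.

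End $\mathrm{Run}(A)$

Begin $\mathrm{Test}(A,j,B,f,p,x)$

Let $G=\{g\in B-A\mid g\le f\}$. Attach $A\cup\{p\}$, and call the new number $p$ as well. Start the *main child* $\mathrm{Run}(A\cup\{p\})$. Go to round 0.

Round $r$:

1. Attach $A\cup G$ twice and $B$ once. Let $f_r^0,f_r^1$ be the copies of $f$ in the first two attachments. Let $x_r$ be the copy of $x$ in the third, so that $x_r=x$ if $x\in A$. Draw arrows from $p,f_r^0,f_r^1$ to $x_r$. Start the *$r$-th waiting child*, a Run on the copy of $B$. For $i=0,1$, let $S_r^i$ be the finite set of numbers that now have a path to $p$ or to $f_r^i$.
2. On each subsequent turn, give a turn to the $r$-th waiting child and simulate one more step of $\mathbf M_j(S_r^0)$ and $\mathbf M_j(S_r^1)$. Continue until both have converged.
3. If the values differ, draw $f_r^0\to p$ and $f_r^1\to p$. Give the main child one turn, and go to round $r+1$.
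4. If the values agree, draw $p\to f_r^0$ and $p\to f_r^1$. Start two *final children*, a Run on each of this round's copies of $A\cup G$. On every later turn, only give a turn to each final child.

End Test

A process gets no turn in the stage in which it is started, so every stage is finite. Every number is eventually created.

**The order.** Let $\pi$ be a process with base $A$. Let $\mathrm{own}(\pi)$ be the set of numbers created by $\pi$, and $\mathrm{sub}(\pi)$ the set created by $\pi$ and its descendants. We use two preorders:

- $\le_\pi$, on $A\cup\mathrm{own}(\pi)$, is generated by the order of $A$ and the arrows drawn by $\pi$;
- $\preceq_\pi$, on $A\cup\mathrm{sub}(\pi)$, is generated by the order of $A$ and the arrows drawn by $\pi$ and its descendants.

Every arrow has an end created by the process that draws it. Also, an arrow with an end in $\mathrm{sub}(\pi)$ is drawn by $\pi$ or a descendant, and has both ends in $A\cup\mathrm{sub}(\pi)$.

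A preorder on a superset of $A$ *preserves* $A$ if it is a partial order, agrees with the order of $A$ on $A$, and puts no element outside $A$ below a marked element of $A$.

For a Test, put $d=\mathrm{down}_A(f)=\mathrm{down}_A(p)$. All elements of $d$ are marked. Let $H$ consist of $p$ and the new numbers in all the attachments of $A\cup G$.

**Claim 13** *The following hold for a process $\pi$ with base $A$, after every stage and in the limit.*

*(a) $\le_\pi$ preserves $A$.*

*(b) $\le_\pi$ agrees with the order of the base of each child, except that after step 4 it may properly contain the order of the base of the main child.*

*(c) For a Test, a $\le_\pi$-path between elements of $H$ stays in $H$, and everything $\le_\pi$-below an element of $H$ lies in $d\cup H$.*

*(d) Let $\pi$ be a Run, or a Test whose pair is exact. For $u\in\mathrm{own}(\pi)$ and $a\in A$, we have $u\le_\pi a$ iff $u\le a$ in the copy in which $u$ was created.*

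PROOF. For a Run, apply Lemma 11 with $Z=A$ and the attached copies as the $Y_k$.

For a Test, let $Y$ be obtained by gluing the copies of $B$ over $A$. By the same lemma, the order of $Y$ preserves $A$ and agrees with each copy of $B$. All remaining arrows have an end in $H$.

An arrow from $Y$ into $H$ starts in $d$. An arrow from $H$ into $Y$ ends at an unmarked element of $A$, or at some $x_r\notin A$. In $Y$, neither kind of element lies below a marked element of $A$. So a path that leaves $H$ never reaches a marked element of $A$, and never returns to $H$. There is no cycle inside $H$, because each copy of $G$ is joined to $p$ in at most one direction. Thus $\le_\pi$ is antisymmetric.

Consider a path from $a\in Y$ through $H$ to $u\in Y$, with all inner points in $H$. Then $a\in d$. If the path leaves $H$ from $p$ or from a copy of $f$, then $u$ lies above all of $d$ in $Y$. Otherwise its inner points lie in a single copy of $G$, since within $H$ a copy can be entered only at its top. In both cases $a\le u$ already holds in $Y$. So $\le_\pi$ agrees with the order of $Y$. This proves (a) and (c), and proves (b) for the waiting children.

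It remains to compare $y\in H$ with $a\in A$. Write $\bar y$ for the element of $B$ that $y$ copies. The argument just given shows that $a\le_\pi y$ iff $a\le\bar y$. Now take a path from $y$ to $a$.

- If it leaves $H$ by one of the three arrows to an $x_r$, then $a\in\mathrm{up}_A(x)\subseteq\mathrm{up}_A(f)\cap\mathrm{up}_A(p)$. So $\bar y\le a$.
- If it uses no such arrow, and no arrow of steps 3 and 4, then again $\bar y\le a$.
- In the remaining case it uses an arrow of step 3 or 4, and leaves $H$ from $p$ or a copy of $f$. So $a\in\mathrm{up}_A(f)\cup\mathrm{up}_A(p)$.

For an exact pair the last case also gives $\bar y\le a$, which proves (d).

A path starting at $p$ can use no arrow of steps 3 and 4 unless step 4 has been executed. A path starting in the copy of $G$ that belongs to a final child can never use one. This proves the rest of (b). □

**Claim 14** *Let $\pi$ be a process with base $A$.*

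*(a) $\preceq_\pi$ preserves $A$ and agrees with $\le_\pi$ on $A\cup\mathrm{own}(\pi)$.*

*(b) For each child $\rho$, $\preceq_\pi$ agrees with $\preceq_\rho$ on the domain of the latter, unless $\rho$ is a main child and step 4 has been executed.*

*(c) For a child $\rho$, $u\in\mathrm{sub}(\rho)$ and $v\in A\cup\mathrm{own}(\pi)$, we have $u\preceq_\pi v$ iff $u\preceq_\rho b\le_\pi v$ for some unmarked $b$ in the base of $\rho$.*

PROOF. After any stage the tree is finite, and we use induction from the leaves. Apply Lemma 11 to $Z=A\cup\mathrm{own}(\pi)$ and the orders $\preceq_\rho$ of the children. Its hypotheses hold by Claim 13 and the induction hypothesis. In (c), $b$ is unmarked because $\preceq_\rho$ preserves the base of $\rho$.

If $v\in A$ is marked, then every $b\le_\pi v$ is a marked element of $A$. So by (c), no element of $\mathrm{sub}(\pi)$ lies below $v$. This completes the induction. Since paths are finite, the statements also hold in the limit. □

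Applied to the root, Claim 14 shows that $\preceq$ is an r.e. partial order on $N$.

**Correct processes.** Call a process $\pi$ with base $A$ *correct* if:

- (C1) it gets infinitely many turns;
- (C2) $\preceq$ agrees with $\preceq_\pi$ on $A\cup\mathrm{sub}(\pi)$;
- (C3) for marked $a\in A$, no arrow ending in $L_a$ is drawn after $\pi$ is started.

The root is correct. Let $\pi$ be correct and $v\in\mathrm{own}(\pi)$. A path can enter $\mathrm{sub}(\pi)$ only from $A$. Hence
$$L_v=\{u\in\mathrm{sub}(\pi)\mid u\preceq_\pi v\}\ \cup\bigcup_{a\in A,\ a\le_\pi v}L_a. \tag{1}$$
Say that a child *feeds* $v$ if its base has an unmarked element $b\le_\pi v$. We shall use the following observation.

(∗) Suppose all $a\in A$ with $a\le_\pi v$ are marked. Then an arrow that ends in $L_v$ and is drawn after $\pi$ is started is drawn by $\pi$, by a child that feeds $v$, or by a descendant of such a child.

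Indeed, by (1) and (C3), the arrow ends in $\mathrm{sub}(\pi)$. If $\pi$ did not draw it, then some child $\rho$ or a descendant of $\rho$ did, so it has an end in $\mathrm{sub}(\rho)$. Both its ends lie in $L_v$, so $\rho$ feeds $v$ by (C2) and Claim 14(c).

**Claim 15** *Let $\pi=\mathrm{Run}(A)$ be correct. Then $a\mapsto L_a$ is an order embedding of $A$, and $L_a$ is finite iff $a$ is marked. Every child of $\pi$ is correct.*

PROOF. The map is an embedding by (C2) and Claim 14(a). If $a$ is marked, then $L_a$ is finite by (C3). If $a$ is unmarked, then $\pi$ attaches extensions with arbitrarily many new elements below $a$, so $L_a$ is infinite.

Every child satisfies (C1), and satisfies (C2) by Claim 14(b). Condition (C3) is inherited for elements of $A$. Let $v\notin A$ be a marked element of an attached copy. A path from another copy to $v$ must pass through $A$. So, by Claim 13, everything $\le_\pi$-below $v$ is a marked element of the copy containing $v$. Thus no child feeds $v$, and no later attachment by $\pi$ draws an arrow ending in $L_v$. Now (∗) gives (C3). □

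Say that $L$ *defeats* $\mathbf M_j$ if $\mathbf M_j$ is not set-driven, or does not identify $L$, or is undefined on some finite subset of $L$.

**Claim 16** *A correct process $\pi=\mathrm{Test}(A,j,B,f,p,x)$ has a correct child whose base contains a $v$ such that $L_v$ defeats $\mathbf M_j$.*

PROOF. We consider three cases. In each, the children named satisfy (C1), satisfy (C2) by Claim 14(b), and inherit (C3) for elements of $A$. When checking defeat, we may assume that $\mathbf M_j$ is set-driven.

*Case 1: Every round ends in step 3.*

The main child is correct, as its base has no new marked element. All the sets $S_r^i$ lie in $L_p$. Every finite subset of $L_p$ lies in $S_r^0\cap S_r^1$ for large $r$, and $\mathbf M_j(S_r^0)\ne\mathbf M_j(S_r^1)$. So $\mathbf M_j$ has no stabilizing sequence on $L_p$. By Lemma 2, $L_p$ defeats $\mathbf M_j$.

*Case 2: Round $r$ reaches step 4.*

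By Claim 13(c), everything $\le_\pi$-below $f_r^i$ lies in $d\cup H$. So only the main child feeds $f_r^i$. That child gets no turn after $S_r^i$ is computed, and neither do its descendants. Claim 13(c) also shows that $f_r^0$ and $f_r^1$ are incomparable.

By (∗), the only arrow ending in $L_{f_r^i}$ that is drawn after $S_r^i$ is computed is therefore $p\to f_r^i$. Hence $L_{f_r^i}=S_r^i$. Every element of the corresponding copy of $G$ lies below $f_r^i$, so both final children satisfy (C3).

The finite languages $S_r^0$ and $S_r^1$ are different, and $\mathbf M_j$ has the same value on both. So one of them defeats $\mathbf M_j$.

*Case 3: Round $r$ stays in step 2 forever.*

Let $v\notin A$ be a marked element of the base of the $r$-th waiting child. Everything $\le_\pi$-below $v$ lies in $H$ or is a marked element of that base. So only the main child can feed $v$. After step 1 of round $r$, $\pi$ draws no arrow and the main child gets no turn. By (∗), the $r$-th waiting child is correct.

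Its base contains $x_r$. Both $S_r^0$ and $S_r^1$ lie in $L_{x_r}$, and $\mathbf M_j$ is undefined on one of them. So $L_{x_r}$ defeats $\mathbf M_j$. □

**Embedding a pattern.** Let $P=\{q_0,q_1,\dots\}$ have a covered $A$-pair for every finite $A$. Call a finite subset of $P$ *closed* if it contains everything below each of its marked elements. Every finite subset lies in a closed one. If $A$ is closed, then every finite $B$ with $A\subseteq B\subseteq P$ extends $A$.

We choose, noneffectively, an increasing sequence of closed sets. Each is identified with the base of a correct Run, and each identification extends the previous one. Begin with $\emptyset$ and the root. For $j=0,1,\dots$, do the following, where $A$ always denotes the current set.

1. Choose a closed $B\supseteq A\cup\{q_j\}$. Pass to the child for the task $B$, which is correct by Claim 15.
2. Choose an $A$-pair $(f,p)$ covered by some $x$, and a closed $B\supseteq A\cup\{f,p,x\}$. The child for the task $(j,B,f,p,x)$ is correct. Pass to its child given by Claim 16. The new base is a copy over $A$ of $A\cup\{p\}$, $A\cup G$ or $B$, and each of these sets is closed.

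The identifications combine to a map $e:P\to N$. By Claim 15, the class $\{L_{e(q)}\mid q\in P\}$ has pattern $P$. Every machine is defeated by one of its members, so it is not in **SDC**. This proves (a).

**Recursive languages.** For (b), run the same construction, but list only those tuples whose pair is exact. All claims above remain valid. In the embedding, choose exact pairs and take $x=p$. It remains to prove the following.

**Claim 17** *In this version, every $L_{e(q)}$ is recursive.*

PROOF. Let $\pi$ be any process, let $a$ lie in its base, and let $u\in\mathrm{sub}(\pi)$. We first show that if $u\preceq_\pi a$, then this already holds at the end of the stage in which $u$ is created. Use induction on the distance from $\pi$ to the creator of $u$.

For $u\in\mathrm{own}(\pi)$, apply Claims 14(a) and 13(d). Otherwise Claim 14(c) gives $u\preceq_\rho b\le_\pi a$ for a child $\rho$ and some $b$ created before $u$. The first relation holds in time by the induction hypothesis. The second holds in time by Claim 13(d), or trivially if $b$ is in the base of $\pi$. Thus $u\preceq_\pi a$ is decidable, uniformly in $\pi$, $u$ and $a$.

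Now use induction along the chosen branch. Let $v=e(q)$ be created by the correct process $\pi$, whose base $A$ has only recursive ideals. The set $\{b\mid b\le_\pi v\}$ is recursive:

- If $\pi$ is a Run, then $b\le_\pi v$ holds within one attached copy or through an element of $A$, and this can be checked.
- If $\pi$ is a Test with finitely many rounds, the set is finite.
- If $\pi$ is a Test with infinitely many rounds, then $v=p$ and the set is $d\cup H$.

Given $u$, run the construction until $u$ is created. If $u\notin\mathrm{sub}(\pi)$, decide $u\in L_v$ by (1). If $u\in\mathrm{own}(\pi)$, check whether $u\le_\pi v$. If $u\in\mathrm{sub}(\rho)$ for a child $\rho$, use Claim 14(c), which requires finitely many decidable checks. □

This completes the proof of Theorem 12. ∎

PROOF OF THEOREM 8. Theorem 9 shows that the three conditions are sufficient. Lemma 10 and Theorem 12 show that those in (b) and (c) are necessary.

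For necessity in (a), suppose $P$ has an $A$-pair for every finite $A$. Form $P^+$ by adding an unmarked greatest element $\top$. For finite $A\subseteq P^+$, every $(A-\{\top\})$-pair of $P$ is an $A$-pair of $P^+$ covered by $\top$. So some $\mathcal L^+\in\mathbf{SMON}-\mathbf{SDC}$ has pattern $P^+$.

Let $L$ be the greatest member of $\mathcal L^+$. Then $\mathcal L=\mathcal L^+-\{L\}$ is in **SMON** and has pattern $P$. By Lemma 5(a) for $\mathcal L^+$, no member of $\mathcal L$ contains $D_L$. A total set-driven machine for $\mathcal L$ could therefore be changed to identify $\mathcal L^+$, by making it output a fixed grammar for $L$ on all $S\supseteq D_L$. Hence $\mathcal L\notin\mathbf{SDT}$. ∎

### 3.3 Consequences

**Corollary 18** *Let $\mathcal L\in\mathbf{SMON}$. Suppose there is a finite set $A$ of infinite members of $\mathcal L$ such that every infinite member contains one of them. Then $\mathcal L\in\mathbf{SDT}$. This applies whenever the infinite members are well-quasi-ordered by inclusion.*

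PROOF. The set $\mathrm{down}_A(L)$ is empty exactly for the finite members $L$. So there is no $A$-pair. ∎

**Corollary 19** *A linearly ordered pattern is the pattern of a class in $\mathbf{SMON}-\mathbf{SDT}$ iff its marked part is infinite and its unmarked part is nonempty and has no least element. In that case the class can be chosen to consist of recursive languages and to lie outside $\mathbf{SDC}$.*

PROOF. Suppose the conditions hold, and let $A$ be finite. Take a marked $f$ strictly above all marked elements of $A$, and an unmarked $p$ strictly below all unmarked elements of $A$. Then $(f,p)$ is an exact $A$-pair, and Theorem 8(c) applies.

If the marked part is finite, let it be $A$. Then there is no $A$-pair. In the remaining cases Corollary 18 applies. ∎

In particular, some chain $F_0\subset F_1\subset\cdots\subset I_1\subset I_0$ of finite sets $F_n$ and infinite recursive sets $I_n$ is in $\mathbf{SMON}-\mathbf{SDC}$.

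**Corollary 20** *The three conditions of Theorem 8 are pairwise inequivalent.*

PROOF. Let $P_1$ consist of an infinite marked antichain $F$, an infinite unmarked antichain $I$, and two more unmarked elements $s$ and $t$. Put $s$ above all of $F$ and $t$ above all of $I$, with no other strict relations.

For finite $A$, any $f\in F-A$ and $p\in I-A$ form an $A$-pair. For $A=\{s,t\}$ no pair is covered, because $\mathrm{up}_A(f)\cap\mathrm{up}_A(p)=\emptyset$ while every $\mathrm{up}_A(x)$ is nonempty. So $P_1$ satisfies the condition in (b) but not the one in (a).

Let $P_2=P_1-\{t\}$. The same pairs are now covered by $p$, but there is no exact $\{s\}$-pair. So $P_2$ satisfies the condition in (c) but not the one in (b). ∎

## 4 Conclusion

We have determined all inclusion patterns that can occur in a counterexample to the question of Kinber and Stephan. The classification covers both versions of totality, for r.e. languages and for recursive languages. Whenever a pattern guarantees a learner, it does so because finitely many members of the class suffice to tell the finite languages from the infinite ones.

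The three conditions reflect the tests available for a fixed member $L$ of the class. A total learner can test whether its sample contains $D_L$. A learner that need only halt on data from the class can also wait for its sample to appear in $L$. If $L$ is recursive, the learner can decide that inclusion outright. Theorem 8 shows that the pattern offers nothing beyond these tests.

We have not required the set-driven learner to be strong monotonic itself. The classification under that further requirement remains open.
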